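# From Local Search to Marginal Inference: Entropy Bounds with Polylogarithmic Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

When variational inference is carried out over the exact marginal polytope, all of its error comes from the entropy approximation. We determine this error for the standard approximations, and construct an approximation whose error is exponentially smaller.

Suppose that the longest edge of the marginal polytope changes $k$ variables. The sum of node entropies then overestimates the true entropy by a worst-case factor of exactly $k$, and the corresponding factor for Perturb-and-MAP is $\Theta(\sqrt k)$. Our concave entropy bound, built from local moves, has factor $O(\log k\,\log(k\Delta))$ on graphs of degree $\Delta$, and $O(\log^2N)$ on every model with $N$ variables.

The construction turns any local search neighborhood for MAP inference, exact or approximate, into an algorithm for the log-partition function. It loses only the gap of the local search and a polylogarithmic factor in temperature. No correlation decay or log-concavity is assumed. A factor close to one is NP-hard to attain, even for constant $k$ and $\Delta$.

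## 1 Introduction

Variational inference in Markov random fields (MRFs) usually makes two approximations: it relaxes the marginal polytope, and it replaces the entropy by a tractable function. Krishnan, Lacoste-Julien and Sontag (2015) removed the first. Their Frank-Wolfe algorithm maximizes the tree-reweighted (TRW) objective of Wainwright et al. (2005) over the marginal polytope itself, using maximum a posteriori (MAP) calls.

Their guarantee is convergence to the TRW optimum, which leaves three questions.

1. How far is that optimum from the truth, and how does it compare with Perturb-and-MAP (Hazan and Jaakkola, 2012)?
2. Are there substantially better entropy approximations, as they hoped?
3. Their experiments succeed with approximate solvers and local search. What does a good local search imply about inference?

All three have answers in terms of the moves available at a single assignment.

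**Contributions.** Our main result (Theorems 3.2 and 4.1) is a general reduction from approximating the log-partition function to local search. Each assignment gives a bound on $\log Z$ through a concave program over its neighbors. A random walk driven by the solutions of these programs finds an assignment whose bound is accurate up to a polylogarithmic change of temperature. If local search is exact, the number of feasible assignments is approximated to a polylogarithmic factor in the exponent, at a cost polynomial in that of scanning one neighborhood.

The same construction gives a concave entropy approximation on every marginal polytope (Theorem 3.3). For comparison, we compute the accuracy of existing methods model by model. We obtain it exactly for nonnegative counting numbers, and up to constants for Perturb-and-MAP and for binary TRW with balanced edge probabilities (Section 5).

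## 2 Background

**Markov Random Fields:** There are $N$ variables with finite domains $\mathrm{VAL}_i$, a set $\mathcal X$ of at least two feasible assignments, and a score $f:\mathcal X\to\mathbb R$. Let $Z(f)=\sum_{x\in\mathcal X}e^{f(x)}$. The free energy at temperature $r$ is
$$F_r(f):=r\log Z(f/r)=\max_\pi\{\mathbb E_\pi f+rH(\pi)\},\tag{1}$$
where $\pi$ ranges over distributions on $\mathcal X$ and logarithms are natural. If $f\ge0$ and $r\ge1$, then $F_r(f)\le r\log Z(f)$. In that case any number between $F_1$ and $F_r$ approximates $\log Z$ within a factor $r$.

**Marginal Polytope:** Fix a family of regions, that is, sets of variables, containing all singletons. Let $\phi(x)$ be the vector of indicators of the states of the regions. The marginal polytope is $\mathcal M=\operatorname{conv}\phi(\mathcal X)$, and each $\phi(x)$ is a vertex. A potential vector $\theta$ defines the score $\theta(x)=\langle\theta,\phi(x)\rangle$. We write $H^*(\mu)$ for the largest entropy of a distribution with marginals $\mu\in\mathcal M$.

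**Ratio of an Approximation:** The *ratio* of a bound $U(\theta)$ is the least $r$ such that $U(\theta)\le F_r(\theta)$ for all $\theta$. Suppose that
$$U(\theta)=\max_{\mu\in\mathcal M}\{\langle\theta,\mu\rangle+\tilde H(\mu)\}.$$
Concave duality gives $rH^*(\mu)=\inf_\theta\{F_r(\theta)-\langle\theta,\mu\rangle\}$. The ratio is therefore also the least $r$ with $\tilde H\le rH^*$ on $\mathcal M$.

**Local Search:** Each $x$ has a set of neighbors $\mathcal N(x)\subseteq\mathcal X\setminus\{x\}$. The move from $x$ to $y$ changes the set $S(x,y)=\{i:x_i\ne y_i\}$. We use three parameters.

- Every move changes at most $k\ge1$ variables.
- Fix a graph $G$ on the variables in which every move changes a connected set. Each such set, together with its neighbors in $G$, has at most $b$ elements, where $b\ge k$. We can take $b=k(\Delta+1)$ if $G$ has maximum degree $\Delta$. The complete graph is always available, with $b=N$.
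- The *locality gap* $\Gamma\in[0,\infty]$ is the supremum of $\max(f+\vartheta)-(f+\vartheta)(x)$. It is taken over all node potentials $\vartheta(x)=\sum_i\vartheta_i(x_i)$ and all local maxima $x$ of $f+\vartheta$.

In the *edge neighborhood*, $\mathcal N(x)$ consists of the vertices adjacent to $x$ in $\mathcal M$. The edge directions at a vertex generate a cone containing $\mathcal M-\phi(x)$. Hence $\Gamma=0$ for every score $\theta$, both for this neighborhood and for any larger one.

If the regions and the scopes of the hard constraints are cliques of $G$, then every edge of $\mathcal M$ changes a connected set. Otherwise, exchanging one component of $S(x,y)$ gives two other feasible assignments with the same midpoint.

## 3 Optimizing over Rates of Local Moves

**Motivation:** Adding up node entropies charges a move once for each variable that it changes. We would like to charge it only for the information needed to name it. We therefore give each move a rate, as though the moves were independent Poisson events. Overlapping moves are far from independent, so we limit the total rate at each variable. This single restriction is enough.

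**Definition 3.1 (Move entropy).** A vector $\lambda\in\mathbb R_{\ge0}^{\mathcal N(x)}$ is *admissible at $x$* if $\sum_{y:\,y_i\ne x_i}\lambda_y\le1$ for every $i$. Its *move entropy* is
$$\Psi(\lambda)=\sum_y\lambda_y\log(e/\lambda_y).$$

From now on, fix
$$a=1+2\log(2k),\qquad r=56\,a\log(20b),$$
and define
$$U_x(f)=f(x)+\max_{\lambda\text{ admissible at }x}\Big\{\sum_y\lambda_y\big(f(y)-f(x)\big)+a\Psi(\lambda)\Big\}.\tag{2}$$

**Theorem 3.2 (Free energy from one assignment).** For every model and every neighborhood,
$$\log Z(f)-\Gamma\;\le\;\min_{x\in\mathcal X}U_x(f)\;\le\;F_r(f).$$

The proof is in App. B and has two parts.

For the left inequality, linear programming duality writes a sample from the model as a fractional combination of moves at $x$. The chain rule then bounds the entropy of the sample by $a\Psi$ of the average combination.

For the right inequality, we run the Markov chain whose rates at each state solve (2). Admissibility makes each variable unlikely to change in a short interval. A majority vote over $O(\log b)$ independent continuations therefore identifies the move just made. It follows that the state of the chain retains an $\Omega(1/\log b)$ fraction of the move entropy. The chain need not be reversible, and it need not mix.

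**A Concave Entropy Approximation:** Use the edge neighborhood. We say that $\lambda\ge0$ *steers $x$ to $\mu$* if
$$\sum_y\lambda_y\big(\phi(y)-\phi(x)\big)=\mu-\phi(x).\tag{3}$$
Such rates exist for every $x$ and every $\mu\in\mathcal M$. Define
$$\Lambda(\mu)=a\,\min_{x\in\mathcal X}\ \max\{\Psi(\lambda):\lambda\text{ steers }x\text{ to }\mu\}.$$

**Theorem 3.3 (Entropy approximation).** On every marginal polytope, $\Lambda$ is concave and
$$H^*(\mu)\le\Lambda(\mu)\le rH^*(\mu)\qquad\text{for all }\mu\in\mathcal M.$$

The bound has no additive term and includes the boundary of $\mathcal M$.

The factor $\log b$ is necessary for $\Lambda$. Take the binary vectors with exactly $N/2$ ones, with singleton regions, so that $k=2$. Giving every swap rate $1/N$ steers any $x$ to the center. This has $\Psi=\frac N4\log(eN)$, whereas $H^*\le N\log2$.

## 4 Algorithm

Lagrangian duality turns (2) into a convex problem in $N$ variables:
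$$U_x(f)=f(x)+\min_{u\ge0}\Big\{\sum_iu_i+a\sum_{y\in\mathcal N(x)}\exp\frac{f(y)-f(x)-\sum_{i\in S(x,y)}u_i}{a}\Big\}.\tag{4}$$
The optimal rates are the exponentials in (4) at the optimal $u$. When $\Gamma=0$, any pair $(x,u)$ is a deterministic certificate of an upper bound on $\log Z$. Algorithm 1 finds a good certificate.

> **Algorithm 1: Inference by local moves**
>
> **Inputs:** score $f$, a feasible assignment $x$, horizon $T$.
>
> 1. Set $t\leftarrow0$ and $\hat U\leftarrow\infty$.
> 2. Solve (2) at $x$, obtaining $U_x(f)$ and rates $\lambda$. Set $\hat U\leftarrow\min\{\hat U,U_x(f)\}$.
> 3. Increase $t$ by an exponential time of rate $\sum_y\lambda_y$, which is infinite if there are no moves. If $t>T$, return $\hat U$.
> 4. Replace $x$ by a neighbor $y$ drawn with probability proportional to $\lambda_y$. Go to step 2.

**Theorem 4.1 (Guarantee for Algorithm 1).** Let $B\ge\max f-\min f$, let $\epsilon>0$, and set
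$$T=\tfrac14+\Big(2B+r\sum_i\log|\mathrm{VAL}_i|\Big)\Big/\epsilon.$$
From any starting assignment, the algorithm takes at most $1+NT$ iterations in expectation. Its output always satisfies $\hat U\ge\log Z(f)-\Gamma$, and
$$\mathbb E\hat U\le F_r(f)+\epsilon.$$

The proof is in App. C.

**Cost of an Iteration:** Step 2 is an explicit concave program with $|\mathcal N(x)|$ variables and $N$ packing constraints. Solving it to additive accuracy $\epsilon$, and reporting the dual value, adds $\epsilon$ to the guarantee.

With degree $\Delta\ge2$ and domain size $q$, there are at most $N(\Delta q)^{O(k)}$ connected changes of size at most $k$. We may use all the feasible ones, so the edges of $\mathcal M$ need not be identified. For bounded $\Delta$ and $q$, and $k=O(\log N)$, the running time is polynomial in $N$, $B$ and $1/\epsilon$.

## 5 Comparison with Existing Methods

### On the Accuracy of Counting Numbers

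A *feature* is a function $g$ on $\mathcal X$ whose level-set indicators are linear in $\phi$. The state of a region is an example. Each $\mu\in\mathcal M$ determines the law $\mu_g$ of a feature. Given features $g_j$ and weights $c_j\ge0$, put
$$H_c(\mu)=\sum_jc_jH(\mu_{g_j}),\qquad \kappa=\max_{x,\ y\in\mathcal N(x)}\ \sum_{j:\,g_j(x)\ne g_j(y)}c_j.$$

**Theorem 5.1 (Exact ratio).**

1. Fix any neighborhood. Suppose $\mu\in\mathcal M$ satisfies $\langle\theta,\mu\rangle\le\theta(x)$ for every $\theta$ and every local maximum $x$ of $\theta$. Then $H_c(\mu)\le\kappa H^*(\mu)$.
2. For the edge neighborhood, the ratio of $H_c$ equals $\kappa$.

The points in part 1 form the inner bound to $\mathcal M$ on which an approximate local search solver is reliable. Part 2 says that the worst case is always a distribution on two assignments. In particular, the ratio of $\sum_iH(\mu_i)$ is the largest number of variables changed by an edge of $\mathcal M$.

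### On the Accuracy of the TRW Objective

Let the regions be the nodes and edges of a connected graph $G$, and let $\rho$ belong to its spanning tree polytope. The TRW entropy is $\sum_iH(\mu_i)-\sum_{ij}\rho_{ij}I(\mu_{ij})$, where $I$ is mutual information. Let $p$ be the largest $\rho$-weight of the cut around $S(x,y)$, over all edges $xy$ of $\mathcal M$.

**Corollary 5.2.** For binary variables, the ratio of TRW is at most $p+1$. If $\sum_j\rho_{ij}\le2$ for every $i$, it is at least $p/2$.

Without hard constraints, flipping any connected set is an edge of $\mathcal M$. On the square torus with uniform $\rho$, a comb-shaped set then gives ratio $\Theta(N)$. The ratio of $\Lambda$ on the same polytope is $O(\log^2N)$.

### On the Accuracy of Perturb-and-MAP

Let $\gamma_i(s)$ be independent standard Gumbel variables, shifted to have mean zero. Hazan and Jaakkola (2012) showed that
$$P(\theta)=\mathbb E\max_{x\in\mathcal X}\Big\{\theta(x)+\sum_i\gamma_i(x_i)\Big\}\ge\log Z(\theta).$$

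**Theorem 5.3.** If the longest edge of $\mathcal M$ changes exactly $k$ variables, the ratio of $P$ lies between $\frac12\sqrt k$ and $3\sqrt k$.

These three results are proved in App. D.

### On the Limits of Local Search

**Proposition 5.4.** There are constants $k,\Delta$ and $c>0$ for which it is NP-hard to approximate $\log|\mathcal X|$ within a factor $1+c$. This holds for binary models with singleton regions, a constraint graph of degree at most $\Delta$, and edges of $\mathcal M$ that change at most $k$ variables.

The proof is in App. E.

### Related Work for Inference from Optimization

Anari et al. (2018) proved that node entropies have ratio at most 2 on matroid base polytopes, using log-concave polynomials. Matroids also admit a randomized approximation scheme (Anari et al., 2019), which is stronger than our results for that class. Alimohammadi et al. (2021) extended the entropy bound to fractionally log-concave distributions and proposed that short edges should imply this property. App. E shows that they do not, so that route cannot give Theorem 5.1. We know of no earlier ratio bound from edge length alone.

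OpenAI (2026) bounds entropy on the perfect matching polytope through face dimensions. That argument can be adapted to part 2 of Theorem 5.1, as can rounding along edge directions (Chekuri et al., 2010). Both would work with marginal entropies, for which the loss of a factor $k$ is unavoidable.

Cosson and Shah (2021) analyze TRW in terms of the graph, for nonnegative potentials. Barvinok and Samorodnitsky (2007) compare random weighting with counting for general set systems. Guo and Jerrum (2026) proved that approximately counting the vertices of a 0/1 polytope is NP-hard. We give a separate reduction because we need a bound on edge length.

The sum in (4) resembles the first term of a cluster expansion. Algorithms based on that expansion require it to converge (Helmuth et al., 2020), which we do not assume. Writing entropy as an integral along a Markov process is a standard approach to Brascamp-Lieb inequalities (Barthe et al., 2011; Lehec, 2013), and Lemma A.1 is an identity of that kind.

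## 6 Discussion

A neighborhood that suffices for MAP inference also determines the free energy, up to a polylogarithmic factor in temperature. On the same model, node entropies lose a factor $k$ and unary perturbations lose a factor $\sqrt k$.

The results have three limits. They concern entropy and $\log Z$, and do not bound the error of an individual marginal. The constants are large, so the improvement over $\sqrt k$ is asymptotic. Finally, exact neighborhoods are exponentially large for most MRFs. For those models Theorem 3.3 is a structural statement, and an efficient run of Algorithm 1 pays the gap $\Gamma$.

We do not know whether a ratio independent of $k$ can be achieved in polynomial time for each fixed $k$.

## A Preliminaries

Write $\eta(s)=s\log(1/s)$, with $\eta(0)=0$, and $|\lambda|=\sum_y\lambda_y$. We use $\eta(s)\ge s(1-s)$ on $[0,1]$.

A choice of rates $\lambda(x)$ at every state defines a continuous-time Markov chain $(X_t)$. Since $\mathcal X$ is finite, the chain has a stationary distribution.

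**Lemma A.1 (Entropy along a chain).** Let $g$ be any function on $\mathcal X$, and let $Q^g_s(x)$ be the law of $g(X_s)$ given $X_0=x$. For any initial law and any $\tau>0$,
$$H(g(X_\tau)\mid X_0)=\int_0^\tau\mathbb E\sum_y\lambda_y(X_t)\,\mathrm{KL}\big(Q^g_{\tau-t}(y)\,\|\,Q^g_{\tau-t}(X_t)\big)\,dt.$$

*Proof.* For $s>0$, the support of $Q^g_s(x)$ does not depend on $s$. It contains the support of $Q^g_s(y)$ whenever $\lambda_y(x)>0$. Thus $h_s(x)=H(Q^g_s(x))$ is smooth for $s>0$, and it tends to $0$ as $s\to0$.

The backward equation $\partial_sQ^g_s(x)=\sum_y\lambda_y(x)(Q^g_s(y)-Q^g_s(x))$ gives
$$\partial_sh_s(x)=\sum_y\lambda_y(x)\Big[\mathrm{KL}\big(Q^g_s(y)\|Q^g_s(x)\big)+h_s(y)-h_s(x)\Big].$$
In the derivative of $\mathbb Eh_{\tau-t}(X_t)$ with respect to $t$, the terms $h_s(y)-h_s(x)$ cancel against the generator. What remains is minus the stated integrand. Integrate from $0$ to $\tau$. ∎

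We write $Q_s$ when $g$ is the identity.

**Lemma A.2 (Steering).** Suppose that $\lambda(x)$ steers $x$ to $\mu\in\mathcal M$ for every $x$. Then the rates are admissible, every stationary law has marginals $\mu$, and
$$\mathbb E[\phi(X_s)\mid X_0=x]=\mu+e^{-s}(\phi(x)-\mu).\tag{5}$$

*Proof.* The coordinate $(i,x_i)$ of (3) says that variable $i$ changes at total rate $1-\mu_i(x_i)\le1$. Equation (3) also gives $\frac d{ds}\mathbb E\phi(X_s)=\mu-\mathbb E\phi(X_s)$, which implies the other two claims. ∎

## B Bounding the Entropy by Local Moves

### B.1 Upper Bound on the Entropy

We say that $\lambda\in\mathbb R_{\ge0}^{\mathcal N(x)}$ *decomposes* an assignment $z$ if
$$\sum_{y:\,y_i=s}\lambda_y=\mathbf 1[z_i=s]\qquad\text{for all }i\text{ and all }s\ne x_i.\tag{6}$$
This is (3) with $\mu=\phi(z)$, restricted to the node coordinates. Such a $\lambda$ is admissible, so each $\lambda_y\le1$. Moreover, $\lambda_y>0$ implies that $z$ agrees with $y$ on $S(x,y)$.

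**Lemma B.1.** Let $Y$ be a random assignment, let $\lambda(Y)$ decompose $Y$, and put $\bar\lambda=\mathbb E\lambda(Y)$. Then $H(Y)\le a\Psi(\bar\lambda)$.

*Proof.* Let $p_i(\cdot)$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$, and let $s_i=p_i(x_i)$. The chain rule gives $H(Y)=A_1+A_0$, where
$$A_1=\sum_i\mathbb E\Big[\mathbf 1[Y_i\ne x_i]\log\frac1{p_i(Y_i)}\Big],\qquad A_0=\sum_i\mathbb E\,\eta(s_i).$$

*Changed variables.* For $y\in\mathcal N(x)$ define
$$W_y=\prod_{i\in S(x,y)}\frac{\mathbf 1[Y_i=y_i]}{p_i(y_i)},$$
with $0/0=0$. Each factor has conditional mean at most one given the earlier variables, so $\mathbb EW_y\le1$.

By (6), the moves changing $i$ have total weight $\mathbf 1[Y_i\ne x_i]$. Hence
$$A_1=\sum_y\mathbb E[\lambda_y(Y)\log W_y]\le\sum_y\bar\lambda_y\log\frac{\mathbb E[\lambda_y(Y)W_y]}{\bar\lambda_y}\le\sum_y\eta(\bar\lambda_y).\tag{7}$$
Terms of zero weight are omitted. The first inequality is Jensen's, and the second uses $\lambda_y(Y)\le1$.

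*Unchanged variables.* We claim that, for $s\in[0,1]$,
$$\eta(s)\le2\log(2k)\,\eta(1-s)+\frac{1-s}k.\tag{8}$$
On $[\frac12,1]$, the function $\eta(1-s)-\eta(s)$ is concave and vanishes at both ends. It is therefore nonnegative, and (8) follows because $2\log(2k)>1$.

For $s<\frac12$, the inequality $\log v\le v$ gives $\eta(s)\le s\log(2k)+\frac1{2k}$. Now use $s\le2\eta(1-s)$ and $\frac12\le1-s$. This proves (8).

When $Y_i\ne x_i$ we have $p_i(Y_i)\le1-s_i$, so $\sum_i\mathbb E\eta(1-s_i)\le A_1$. Also,
$$\sum_i\mathbb E(1-s_i)=\mathbb E|S(x,Y)|=\sum_y\bar\lambda_y|S(x,y)|\le k|\bar\lambda|.$$
Thus (8) gives $A_0\le2\log(2k)A_1+|\bar\lambda|$. Together with (7), this yields $H(Y)\le aA_1+|\bar\lambda|\le a\Psi(\bar\lambda)$. ∎

### B.2 Lower Bound on the Entropy

**Lemma B.2.** For any chain with admissible rates and any initial law,
$$4a\int_0^{1/4}\mathbb E\,\Psi(\lambda(X_t))\,dt\le r\,H(X_{1/4}).$$

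*Proof.* Set
$$L=2+2\Big\lceil\frac{\log(11b)}{\log(4/3)}\Big\rceil\le7\log(20b),\qquad\delta=(3/4)^{L/2-1}\le\frac1{11b}.$$
Fix $0<s\le\frac14$. Let $n_s(x)$ be the expected number of jumps in time $s$, starting from $x$.

*Step 1: majority votes.* Draw $L$ independent assignments from $Q_s(z)$. Say that variable $i$ *reads* $v$ if more than half of them give it the value $v$.

Let $\beta_i$ be the probability that one sample differs from $z$ at $i$. Admissibility gives $\beta_i\le s\le\frac14$. Each jump changes at most $k$ variables, so $\sum_i\beta_i\le kn_s(z)$. By the Chernoff bound,
$$\Pr[i\text{ does not read }z_i]\le\big(4\beta_i(1-\beta_i)\big)^{L/2}\le4\beta_i\delta\le\delta.\tag{9}$$

*Step 2: detecting a move.* Fix $x$ and write $\lambda=\lambda(x)$. For $y\in\mathcal N(x)$, let $E_y$ be the event that every variable $i$ in or adjacent to $S(x,y)$ reads $y_i$. Under $Q_s(y)^{\otimes L}$, this event has probability at least $1-b\delta\ge\frac12$. Let $w_y$ be its probability under $Q_s(x)^{\otimes L}$.

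Let $D$ be the set of variables $i$ that do not read $x_i$. On $E_y$, the set $S(x,y)$ is a connected component of $D$ in $G$. That component and the values read on it determine $y$. Hence at most $|D|$ of the events $E_y$ occur together. By (9),
$$\sum_yw_y\le4\delta k\,n_s(x)\le\tfrac4{11}\,n_s(x).\tag{10}$$

*Step 3: information in a move.* The divergence between Bernoulli laws with parameters $\alpha$ and $w$ is at least $\alpha\log(1/w)-\log2$. Applying data processing to $E_y$ gives
$$2L\cdot\mathrm{KL}\big(Q_s(y)\|Q_s(x)\big)\ge\log\frac1{4w_y}.$$
If $\lambda_y>0$, then $w_y>0$ by absolute continuity. The inequality $\log v\ge1-1/v$, applied at $v=\lambda_y/(4ew_y)$, gives
$$\lambda_y\log\frac1{4w_y}\ge\lambda_y\log\frac e{\lambda_y}+\lambda_y-4ew_y.$$
Sum over $y$, and use (10) together with $16e/11<4$:
$$2L\sum_y\lambda_y\,\mathrm{KL}\big(Q_s(y)\|Q_s(x)\big)\ge\Psi(\lambda)+|\lambda|-4n_s(x).\tag{11}$$

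*Step 4: integration.* Let $J=\int_0^{1/4}\mathbb E|\lambda(X_t)|\,dt$ be the expected number of jumps in $[0,\frac14]$. The expected number in $[t,\frac14]$ is $\mathbb En_{1/4-t}(X_t)$, which is at most $J$.

Apply (11) with $x=X_t$ and $s=\frac14-t$, take expectations, and integrate. Lemma A.1 gives
$$2L\,H(X_{1/4}\mid X_0)\ge\int_0^{1/4}\mathbb E\Psi(\lambda(X_t))\,dt+J-4\cdot\tfrac14J.$$
The last two terms cancel. The lemma follows from $H(X_{1/4}\mid X_0)\le H(X_{1/4})$ and $8aL\le r$. ∎

### B.3 Proof of Theorem 3.2

For the left inequality we may assume $\Gamma<\infty$. Fix $x,z\in\mathcal X$. Consider the linear program that maximizes $\sum_y\lambda_y(f(y)-f(x))$ over all $\lambda$ decomposing $z$.

Its dual minimizes $\vartheta(x)-\vartheta(z)$ over node potentials $\vartheta$ for which $x$ is a local maximum of $f+\vartheta$. The dual is feasible, since $\vartheta$ can strongly favor every $x_i$. By the definition of $\Gamma$, each feasible $\vartheta$ has value at least $f(z)-f(x)-\Gamma$. Strong duality therefore provides a decomposition $\lambda(z)$ with
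$$f(z)\le f(x)+\sum_y\lambda_y(z)\big(f(y)-f(x)\big)+\Gamma.$$

Now draw $Y$ with probability $e^{f(Y)}/Z(f)$. The mean $\bar\lambda=\mathbb E\lambda(Y)$ is admissible at $x$. By Lemma B.1,
$$\log Z(f)=\mathbb Ef(Y)+H(Y)\le f(x)+\sum_y\bar\lambda_y\big(f(y)-f(x)\big)+a\Psi(\bar\lambda)+\Gamma\le U_x(f)+\Gamma.$$

For the right inequality, use the maximizers in (2) as rates, and start the chain in a stationary law $\pi$. By stationarity, the term $\sum_y\lambda_y(x)(f(y)-f(x))$ has mean zero under $\pi$. Lemma B.2 and (1) give
$$\min_xU_x(f)\le\mathbb E_\pi f+a\,\mathbb E_\pi\Psi(\lambda(X))\le\mathbb E_\pi f+rH(\pi)\le F_r(f).\qquad∎$$

### B.4 Proof of Theorem 3.3

For fixed $x$, the maximum of the concave function $\Psi$ subject to (3) is concave in $\mu$. Taking a minimum over $x$ preserves concavity.

Let $Y$ have marginals $\mu$ and entropy $H^*(\mu)$. Fix $x$, and choose $\lambda(Y)$ steering $x$ to $\phi(Y)$. These rates decompose $Y$, and their mean steers $x$ to $\mu$. Lemma B.1 applies for every $x$, so $H^*(\mu)\le\Lambda(\mu)$.

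Conversely, at every $x$ choose the rates that maximize $\Psi$ subject to (3). By Lemma A.2 they are admissible, and a stationary law $\pi$ has marginals $\mu$. Lemma B.2 gives
$$\Lambda(\mu)\le a\,\mathbb E_\pi\Psi(\lambda(X))\le rH(\pi)\le rH^*(\mu).\qquad∎$$

## C Analysis of Algorithm 1

The algorithm simulates the chain whose rates solve (2). Its total jump rate is at most $N$, which bounds the expected number of iterations. The lower bound on $\hat U$ follows from Theorem 3.2.

Put $\tau=\frac14$, $m(t)=\mathbb Ef(X_t)$ and $\psi(t)=\mathbb E\Psi(\lambda(X_t))\ge0$. Then
$$\mathbb EU_{X_t}(f)=m(t)+m'(t)+a\psi(t).$$
For $t\ge\tau$, apply Lemma B.2 to the chain started at time $t-\tau$, and then apply (1):
$$\frac a\tau\int_{t-\tau}^t\psi\le rH(X_t)\le F_r(f)-m(t).$$
Integrating over $t\in[\tau,T+\tau]$ gives $a\int_\tau^T\psi\le\int_\tau^{T+\tau}(F_r(f)-m)$. Consequently,
$$\int_\tau^T\mathbb EU_{X_t}(f)\,dt\le(T-\tau)F_r(f)+m(T)-m(\tau)+\int_T^{T+\tau}\big(F_r(f)-m\big).$$

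We have $m(T)-m(\tau)\le B$ and $F_r(f)-m\le B+r\log|\mathcal X|$. The terms after $(T-\tau)F_r(f)$ therefore sum to at most $2B+r\log|\mathcal X|\le(T-\tau)\epsilon$. Finally, $\hat U$ is at most the average of $U_{X_t}(f)$ over $[\tau,T]$. This proves Theorem 4.1. ∎

Lemma B.2 holds for any admissible rates. Approximate maximizers, chosen as a fixed function of $x$, can therefore be used as described in Section 4.

## D Properties of Existing Objectives

### D.1 Proof of Theorem 5.1

By Farkas' lemma, the hypothesis of part 1 says that every $x$ can be steered to $\mu$. Run such a chain from a stationary law.

By (5), the law $Q^{g_j}_s(x)$ depends on $x$ only through $g_j(x)$. For a move from $x$ to $y$, the divergence for feature $j$ is thus zero unless the move changes $g_j$. Data processing bounds each remaining term, so
$$\sum_jc_j\,\mathrm{KL}\big(Q_s^{g_j}(y)\|Q_s^{g_j}(x)\big)\le\kappa\,\mathrm{KL}\big(Q_s(y)\|Q_s(x)\big).$$
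Lemmas A.1 and A.2 now give
$$\sum_jc_jH(g_j(X_\tau)\mid X_0)\le\kappa H(X_\tau\mid X_0)\le\kappa H^*(\mu).$$
As $\tau\to\infty$, the left side tends to $H_c(\mu)$ by (5). This proves part 1.

For the edge neighborhood, part 1 applies to all of $\mathcal M$. At the midpoint of an edge attaining $\kappa$, we have $H^*=\log2$ and $H_c=\kappa\log2$. This proves part 2. ∎

### D.2 Proof of Corollary 5.2

Root all spanning trees at variable 1. The TRW entropy is the average over trees of
$$H(X_1)+\sum_{i\ne1}H(X_i\mid X_{\mathrm{parent}(i)}).$$
Since $H(X_i\mid X_j)\le H(X_i\oplus X_j)$, it is at most $H(X_1)+\sum_{ij}\rho_{ij}H(X_i\oplus X_j)$. Each parity is a feature, and a move changes it exactly when $ij$ is a cut edge. Theorem 5.1 gives the upper bound $p+1$.

At the midpoint of an edge that changes $S$, the TRW entropy divided by $H^*$ is
$$|S|-\sum_{ij\subseteq S}\rho_{ij}.$$
If all $\rho$-degrees are at most 2, summing them over $S$ shows that this is at least half the weight of the cut. ∎

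### D.3 Proof of Theorem 5.3

*Upper bound.* We combine Theorem 5.1 with a standard mutual information argument (Russo and Zou, 2016). For $|s|\le\frac12$, the log moment generating function of a centered Gumbel variable is
$$\sum_{j\ge2}\zeta(j)s^j/j\le2s^2.$$

Let $X$ be the perturbed maximizer and $\mu$ its marginals. Let $v(X)$ have coordinates $\mathbf 1[X_i=s]-\mu_i(s)$. Put $t=1/(2\sqrt k)$. If $\gamma$ and $X$ were independent, the exponential of $t\langle\gamma,v(X)\rangle-2t^2\|v(X)\|_2^2$ would have mean at most one. The Donsker-Varadhan inequality therefore gives
$$t\,\mathbb E\langle\gamma,v(X)\rangle\le I(\gamma;X)+2t^2\sum_{i,s}\mu_i(s)(1-\mu_i(s)).$$

Here $I(\gamma;X)\le H^*(\mu)$. The last sum is at most $\sum_iH(\mu_i)$, which is at most $kH^*(\mu)$ by Theorem 5.1. Since $\gamma$ is centered,
$$P(\theta)\le\langle\theta,\mu\rangle+3\sqrt k\,H^*(\mu)\le F_{3\sqrt k}(\theta).$$

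*Lower bound.* Take an edge $xy$ that changes $k$ variables. Choose $\theta$ equal to zero at $x$ and $y$ and negative elsewhere. As $t\to\infty$, we have $F_{r'}(t\theta)\to r'\log2$ for every $r'>0$.

Restricting the maximum to $\{x,y\}$ gives $P(t\theta)\ge\frac12\mathbb E|W|$, where $W$ is a sum of $k$ independent standard logistic variables. We have $\mathbb EW^2=k\pi^2/3$ and $\mathbb EW^4\le\frac{21}5(\mathbb EW^2)^2$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge0.88\sqrt k.$$
The ratio is thus at least $0.44\sqrt k/\log2>\frac12\sqrt k$. ∎

## E Hardness with Short Edges

We prove Proposition 5.4.

**The Gadget:** Given bits $\alpha,\beta$, introduce two private bits $z_1,z_2$ subject to
$$\alpha\le z_1+z_2\le2-\beta.$$
There are $4,3,3,2$ solutions for $(\alpha,\beta)=(0,0),(1,0),(0,1),(1,1)$ respectively.

For weights $w_1\ge w_2$, a maximizer of $w_1z_1+w_2z_2$ is
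$$(1,1-\beta)\ \text{ if }w_2>0,\qquad(1,0)\ \text{ if }w_1>0\ge w_2,\qquad(\alpha,0)\ \text{ if }w_1\le0.\tag{12}$$
The case $w_2>w_1$ is symmetric. The optimal value is therefore affine in $(\alpha,\beta)$.

Take a graph with $n$ vertices, $m$ edges and maximum degree 3, and give each vertex a bit $x_u$. For each edge $uv$, attach $t$ gadgets to $(x_u,x_v)$ and $t$ gadgets to $(1-x_u,1-x_v)$. The constraint graph has degree at most $12t+3$, and
$$|\mathcal X|=8^{tm}\sum_{x\in\{0,1\}^n}(9/8)^{t\,\mathrm{cut}(x)}.\tag{13}$$

**Edge Lengths:** Consider node potentials with exactly two maximizers. After maximizing over the private bits, the objective is affine in $x$. Its maximizers in $x$ form a subcube, which must have one or two points.

- If it has one point, the two full maximizers form a product set over the gadgets. They therefore differ inside a single gadget.
- If it has two points, these differ in one bit, and each has a unique optimal completion. By (12), the completions differ in at most one bit per incident gadget.

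Every edge of $\mathcal M$ thus changes at most $6t+1$ variables.

**The Reduction:** Maximum cut is APX-hard on graphs of maximum degree 3 (Alimonti and Kann, 2000). So for some $\epsilon_0>0$, it is NP-hard to approximate the maximum cut within an additive $\epsilon_0n$. By (13),
$$0\le\log|\mathcal X|-tm\log8-t\log(9/8)\cdot\mathrm{maxcut}\le n\log2,$$
and $\log|\mathcal X|\le4tn$. A $(1+c)$-approximation of $\log|\mathcal X|$ therefore determines the maximum cut within
$$\frac{(4c+1/t)\,n}{\log(9/8)}.$$
This is less than $\epsilon_0n$ for a large constant $t$ and a small constant $c$. ∎

**Remark.** Take $t=16$, and apply the construction to a complete binary tree of depth $h$. Edges of $\mathcal M$ then change at most 97 variables.

Under the uniform law on $\mathcal X$, the bits $x_u$ form a zero-field Ising model. Its correlation across a tree edge has magnitude $\sigma=(9^t-8^t)/(9^t+8^t)>0.73$. The squared covariances between the root and the leaves sum to $(2\sigma^2)^h/16$, which is unbounded in $h$.

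On the other hand, $\alpha$-fractional log-concavity of the generating polynomial implies $\mathrm{Cov}\preceq\alpha^{-1}\mathrm{diag}(\mu)$. Bounded edge length thus does not imply fractional log-concavity for any fixed $\alpha>0$.
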